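# Objective Conflict Determines the Cost of Nonlinear Attribution in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribution methods for multi-objective reinforcement learning retrain a policy on random subsets of $m$ objectives and fit a surrogate to the outcomes. Kernel surrogates capture synergy and antagonism, but it has been unclear which orders of interaction matter and how many retrainings are needed to learn them. We answer both questions in terms of the objective conflict coefficient $\Gamma$ of Zhang, Xiong and Zhang. Our main result is that, as $m\to\infty$, the minimax number of retrainings needed to predict the return vector of an exact learner to error $\varepsilon$ is
$$\exp\big(\widetilde\Theta(\varepsilon^{-2}\log(1+\Gamma))\big).$$
This number does not depend on the number of objectives, states, actions or basis policies. We also show that interactions of order above $d$ contribute mean squared error $O(\sqrt{\log(1+\Gamma)/d})$, and that this rate is tight. Fixed kernels need $m^{\Theta(d)}$ retrainings to reach this accuracy, whereas a kernel built from observed returns needs a number independent of $m$. The interaction bound and the learned kernel extend to near-exact regularized empirical risk minimization with bounded losses, with the generalization gap in place of the conflict. No convexity, smoothness or uniqueness of the optimum is assumed.

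## 1 Introduction

How many times must we retrain an agent before we can predict what it would achieve on a new subset of its $m$ objectives? This question underlies the surrogate approach to attribution, which is used to detect negative transfer and to select tasks and data [1–4]. Each label requires a training run, so the number of labels is the main cost.

The difficulty is that the optimal policy can jump when the subset changes. Zhang, Xiong and Zhang [1] approach this from two directions. They introduce an *objective conflict coefficient* $\Gamma$, a $\chi^2$-radius of the optimal occupancies, and use it in a regret bound. Separately, they fit a radial basis function (RBF) surrogate to capture nonlinear interactions. They observe that its scores correlate with $\Gamma$, and they list the theoretical characterization of attribution as an open problem. A general function of a subset has $2^m$ parameters, so any such characterization must use the fact that the function comes from optimization.

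We show that $\Gamma$ gives this characterization. The starting point is an exchange argument: training pairs subsets with policies optimally, so no re-pairing can raise the average training objective. It follows that the retrained return vector is stable under resampling and has low degree. The return vector is also nearly a gradient. Hence the few directions in which it varies are also the only directions of the subset on which it depends.

Our contributions are as follows.

- **The cost of attribution.** With $D=\varepsilon^{-2}\log(1+\Gamma)$, the minimax number of retrainings for large $m$ lies between $e^{cD}$ and $e^{CD\log^2D}$ (Theorem 1). The upper bound uses random subsets. The lower bound allows adaptive ones.
- **The order of interactions.** Order $\Theta(D)$ is necessary and sufficient for mean squared error $\varepsilon$. The RBF surrogate of [1] attains this error with $m^{O(D)}$ retrainings, and every fixed kernel needs $m^{\Omega(D)}$ (Theorems 2 and 3).
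- **A learned kernel.** An explicit algorithm removes the dependence on $m$ non-asymptotically. It also covers approximate optimizers and trajectory attribution (Theorem 4).

Section 2 sets up the problem, and Section 3 states the results. Section 4 discusses earlier work, and Section 5 gives limitations. Appendix A contains all proofs.

## 2 Preliminaries

Consider a finite multi-objective Markov decision process (MOMDP) with horizon $H$ and rewards $\mathbf r(s,a)\in[0,1]^m$. A policy $\pi$ has state-action occupancies $\mu_h^\pi$ and normalized return
$$J(\pi)=\frac1H\sum_{h=1}^H\mathbb E_{\mu_h^\pi}\mathbf r\in[0,1]^m.$$
Encode $S\subseteq[m]$ by $x\in\{\pm1\}^m$, with $x_i=1$ when $i\in S$. Unless stated otherwise, $x$ is uniform. We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants.

**Learners.** A learner maps $x$ to a policy $\pi_x$, possibly using fresh randomness. Its outputs lie in a finite set $\Pi$ of any size, which may be taken to be its range. It aims to maximize $\sum_{i\in S}J_i(\pi)-\mathcal R(\pi)$, where $\mathcal R$ is an arbitrary regularizer. Twice this objective has the form
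$$\Phi(x,\pi)=\langle x,J(\pi)\rangle+\lambda(\pi).$$
The learner is *$\eta$-optimal* if
$$\mathbb E\Big[\max_{\pi\in\Pi}\Phi(x,\pi)-\Phi(x,\pi_x)\Big]\le\eta\sqrt m,$$
and *exact* if $\eta=0$. Write $v(x)=J(\pi_x)$ and $\bar v(x)=\mathbb E[v(x)\mid x]$.

**Definition (conflict).** The learner has *conflict at most $\Gamma$* if there are distributions $\mu_h$ with $\chi^2(\mu_h^\pi\|\mu_h)\le\Gamma$ for all $\pi\in\Pi$ and all $h$. Put $L=\log(1+\Gamma)$.

In [1], optimal occupancies are mixtures of $K$ basis occupancies, and $\mu_h$ is the average of the basis. By convexity of $\chi^2$, their coefficient is a valid $\Gamma$ for the learner that returns these optimal policies. The coverability coefficient of $\Pi$, minus one, is also valid.

**Surrogates.** A *retraining* reveals $v(x)$ at a chosen subset. An attribution procedure accesses the learner only through retrainings and outputs a function $\hat v$. Its error on a fresh subset is
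$$\mathrm{Err}_p=\mathbb E\Big(\frac{|\hat v(x)-v(x)|}{\sqrt m}\Big)^p,\qquad p=1,2.$$
Thus $\mathrm{Err}_2$ is the mean squared error per objective, and $\mathrm{Err}_1$ is the expected root mean squared error. The utility $\langle w,v(x)\rangle$ of a preference $w$ is predicted with expected error at most $\sqrt m\,|w|\,\mathrm{Err}_1$.

For $\mathbb R^m$-valued functions, put $\|f\|^2=\mathbb E|f(x)|^2/m$. The error left by interactions of order above $d$ is
$$\mathcal E_d=\min_{\deg f\le d}\|v-f\|^2.$$
It includes the run-to-run variance of a randomized learner.

## 3 Our Approach

### 3.1 Examples and motivation

**Example 1 (two opposed groups).** There is one state with two actions. Half of the objectives reward the first action, and half reward the second. Then $\Gamma=1$, and the retrained policy is a majority vote over $S$. Even the simplest conflict therefore produces interactions of unbounded order.

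**Example 2 (one unconstrained target).** Suppose instead that only objective $m$ distinguishes the two actions. When $m\notin S$, an exact learner may choose its action by any rule, so $v_m$ can be an arbitrary Boolean function of the other coordinates. A general guarantee cannot cover every individual target. This is why our errors average over objectives.

### 3.2 Characterization through the conflict coefficient

Let $n^*(m,\Gamma,\varepsilon)$ be the least number of retrainings with which some procedure achieves $\mathrm{Err}_1\le\varepsilon$ for every MOMDP with $m$ objectives and every exact learner with conflict at most $\Gamma$.

**Theorem 1 (cost of attribution).** *There is an absolute $\varepsilon_0>0$ such that, for all $\Gamma\ge1$ and $0<\varepsilon\le\varepsilon_0$, with $D=\varepsilon^{-2}\log(1+\Gamma)$,*
$$e^{cD}\ \le\ \limsup_{m\to\infty}n^*(m,\Gamma,\varepsilon)\ \le\ e^{CD\log^2D}.$$
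*The upper bound is attained with independent uniform subsets.*

The first step is a bound on the order of interactions. Say that the learner has *gap at most $\kappa$*, where $\kappa\ge0$, if $\mathbb E\langle x,v(x)\rangle\le\kappa\sqrt m$. Equivalently,
$$\frac1m\sum_{i=1}^m\big(\mathbb E[v_i\mid i\in S]-\mathbb E[v_i\mid i\notin S]\big)\le\frac{2\kappa}{\sqrt m}.$$
The left side is the generalization gap between trained and held-out objectives. It is also the average self-influence in the best linear surrogate.

**Theorem 2 (order of interactions).** *For every $\eta$-optimal learner with gap at most $\kappa$ and every integer $d\ge1$,*
$$\mathcal E_d\le5\kappa\sqrt{\frac1d+\frac1m}+5\eta\sqrt d.$$
*Conflict at most $\Gamma$ implies gap at most $\sqrt{L/2}$. In particular, an exact learner with conflict at most $\Gamma$ has $\mathcal E_d\le5\sqrt{L/d}$ for $d\le m$.*

Thus the diagonal of the linear surrogate controls the tail of all higher-order interactions.

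### 3.3 Fixed kernel surrogates

The surrogate of [1] is ridge regression with the kernel $\exp(-\gamma|S\triangle S'|)$. We apply it to each coordinate of $v$, using retrained labels.

**Theorem 3 (fixed kernels).**

*(a) Let $m\ge2$ and $1\le d\le m$. Take $\tanh(\gamma/2)=1/m$, ridge parameter $1$, and $n$ uniform subsets. For an exact learner with conflict at most $\Gamma$,*
$$\mathrm{Err}_2\le20\sqrt{L/d}+\frac{4e\,m^d}{n+1}.$$

*(b) Fix integers $K\ge2$ and $d\ge1$, and let $m$ be a sufficiently large multiple of $2^{K+1}$. Suppose all coordinates of $\hat v$ lie in a linear space of dimension at most $(m+1)^d$, drawn independently of the environment. Then for some $K$-armed bandit with an exact learner, which has conflict at most $K-1$,*
$$\mathrm{Err}_2\ge c\min\Big\{1,\sqrt{(\log K)/d}\Big\}.$$

Part (b) applies to polynomials of degree $d$, so Theorem 2 is tight for exact learners. It also applies to every fixed kernel with $n\le(m+1)^d$ random subsets. Tuning $\gamma$ does not help, because the RBF functions of all bandwidths at $n$ centers span at most $n(m+1)$ dimensions.

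### 3.4 Learning the kernel from observed returns

A retraining reveals the returns on all objectives. The following algorithm uses these vectors to choose its features.

> **Algorithm 1: Return-span kernel surrogate**
>
> **Input:** degree $d$, sample sizes $k,n$, threshold $\tau\ge0$.
>
> 1. Retrain on $k$ uniform subsets. Apply Gram–Schmidt to the return vectors, discarding residuals of norm at most $\tau\sqrt m$. Let $U$ have the resulting orthonormal vectors as columns.
> 2. Define features $e_\alpha$ by $\prod_{i=1}^m(1+x_i(Ut)_i)=\sum_\alpha t^\alpha e_\alpha(x)$. Set $\Psi(x,y)=\sum_{|\alpha|\le d}\alpha!\,e_\alpha(x)e_\alpha(y)$.
> 3. Retrain on fresh uniform subsets $x^1,\dots,x^n$.
> 4. **Return** $\hat v(x)=\frac1n\sum_j\Psi(x,x^j)v(x^j)$.

There are at most $\binom{k+d}d$ features. They are computed by multiplying the $m$ factors and truncating at degree $d$.

**Theorem 4 (learned kernel).** *Let $\kappa\ge1$ and $2\le d\le m$. Suppose the learner has gap at most $\kappa$ and is $\eta$-optimal with $\eta\le\kappa/d^3$. Run Algorithm 1 with $\tau=0$, replacing step 1 by $U=I$ if $m<d^9$. It achieves*
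$$\mathrm{Err}_2\le C\kappa/\sqrt d$$
*with $\exp(O(d^4))$ retrainings. If the conflict is at most $\Gamma$, then $((1+\Gamma)d)^{O(d)}$ retrainings suffice. The running time is polynomial in $m$ and the number of retrainings.*

**Remark (trajectory attribution).** The first assertions of Theorems 2 and 4 use no MDP structure. They hold for any map $J:\Pi\to[0,1]^m$. For example, $J_i(\pi)$ can be a bounded importance-weighted return on trajectory $i$, or one minus the loss of a classifier on example $i$.

## 4 Related Work

Linear surrogates were developed for data attribution in [3] and for task selection in [4]. Kernel surrogates appear in [1, 2], and tensor-network surrogates in [6]. The analysis in [2] assumes small third derivatives or an accurate linearization of the model. Saunshi et al. [5] relate the residual of a linear surrogate to noise stability, which they measure empirically. They also estimate that residual with a number of retrainings independent of $m$. We derive noise stability from optimality and learn the full nonlinear function.

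Caponnetto and Rakhlin [7] prove that almost-minimizers over Donsker classes have vanishing diameter. Theorem 2 is a finite-sample relative of their result. It also parallels the bounds of Peres and Nazarov for halfspaces and their intersections; see [8, 9]. Deriving learning guarantees from noise stability is standard [8, 9]. Dimension reduction has been used to learn convex concepts [10], and reduction by gradients and a Poincaré inequality underlies active subspaces [11]. Theorem 3 uses the standard leave-one-out analysis [12] and dimension-counting method [13].

De et al. [14] sparsify suprema of Gaussian processes. Lemma 10 is a softmax form of the sharper sparsification of Nadimpalli [15], and its interpolation idea is his. We cite that preprint from memory and give a full proof. Sparsification alone gives too many affine pieces for Theorem 1, so we use it only to bound a temperature, which enters the exponent logarithmically.

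## 5 Conclusion

The objective conflict coefficient determines the worst-case order of interactions among objectives. Up to logarithmic factors in the exponent, it also determines the cost of learning them. The growth with $m$ of the cost of existing kernel surrogates comes from fixing the kernel in advance.

Our guarantees concern absolute error on uniform subsets, and they require accurate optimization and retrained labels. Theorem 1 is asymptotic in $m$, and its procedure searches a very large finite class. Theorem 4 is explicit but has a weaker exponent. Matching Theorem 1 with an efficient algorithm remains open.

## A Complete Proofs

We prove Theorem 2, then Theorem 4, then the two bounds of Theorem 1, and finally Theorem 3.

**Notation and tools.** On the cube, $\partial_if(x)=(f(x^{i\to1})-f(x^{i\to-1}))/2$ and $\nabla f=(\partial_if)_i$. The norm $\|\cdot\|_2$ is the unnormalized $L^2$ norm. The Gaussian width of a set $\mathcal K$ is $\mathbb E\sup_{a\in\mathcal K}\langle G,a\rangle$, where $G$ is standard Gaussian. We use these classical facts.

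- *Khintchine, with Szarek's constant:* $\mathbb E|\langle x,a\rangle|\ge|a|/\sqrt2$.
- *Sudakov* [16]: a set of width at most $W$ contains a $\zeta$-net of size $\exp(CW^2/\zeta^2)$.
- *Brascamp–Lieb* [17]: a distribution with log-concave density relative to the standard Gaussian has covariance at most $I$.
- *Rockafellar* [18]: a continuous cyclically monotone map on $\mathbb R^k$ is the gradient of a convex function.
- *Maurey:* a point in the closed convex hull of Hilbert-space vectors of norm at most $R$ is within $O(R/\sqrt s)$ of an average of $s$ of them.

### A.1 Two basic lemmas

Let $\mu^\pi$ and $\mu$ be the time averages of $\mu^\pi_h$ and $\mu_h$. Joint convexity gives $\chi^2(\mu^\pi\|\mu)\le\Gamma$.

**Lemma 5.** *Suppose the conflict is at most $\Gamma$.*

*(a) Let $\xi$ have independent Rademacher or standard Gaussian coordinates, and let $\mathbf r'(s,a)$ be vectors of norm at most $\sigma$. Then $\mathbb E\max_{\pi}\langle\xi,\mathbb E_{\mu^\pi}\mathbf r'\rangle\le\sigma\sqrt{2L}$.*

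*(b) With $\Sigma=\mathbb E_\mu\mathbf r\mathbf r^\top$, we have $\Sigma_{ii}\le1$ and $\langle u,J(\pi)\rangle^2\le(1+\Gamma)u^\top\Sigma u$ for all $u$ and all $\pi\in\Pi$.*

*Proof.* Jensen's inequality gives $\mathrm{KL}(\mu^\pi\|\mu)\le L$. By the variational formula for KL, for $t>0$,
$$t\max_\pi\mathbb E_{\mu^\pi}\langle\xi,\mathbf r'\rangle\le L+\log\mathbb E_\mu e^{t\langle\xi,\mathbf r'\rangle}.$$
The right side has expectation at most $L+t^2\sigma^2/2$. Optimizing $t$ proves (a). Part (b) is Cauchy–Schwarz. ∎

**Lemma 6 (exchange).** *Fix $B\subseteq[m]$. Let $\pi'$ be jointly distributed with a uniform $x$, and suppose that $\pi'$ and $\pi_x$ have the same law given $x_{B^c}$. For an $\eta$-optimal learner,*
$$\mathbb E\langle x_B,J_B(\pi')\rangle\le\mathbb E\langle x_B,v_B(x)\rangle+\eta\sqrt m.$$

*Proof.* We have $\mathbb E\Phi(x,\pi')\le\mathbb E\Phi(x,\pi_x)+\eta\sqrt m$. The term $\langle x_{B^c},J_{B^c}(\cdot)\rangle+\lambda(\cdot)$ has the same expectation on both sides. ∎

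### A.2 Proof of Theorem 2

Let $\delta=1/d$, and include each coordinate in $B$ independently with probability $\delta$. Obtain $y$ from $x$ by resampling the coordinates in $B$. Train independently on $x$ and $y$, and put $\Delta=v(x)-v(y)$ and $a_i=\mathbb E[x_iv_i(x)]$.

*Step 1: the resampled coordinates.* Condition on $B$. Given $x_{B^c}$, the policies $\pi_x,\pi_y$ are i.i.d. Draw a fresh uniform $u\in\{\pm1\}^B$. Let $\pi'$ be the policy among these two with the larger $\langle u,J_B\rangle$, breaking ties by a fair coin.

Since $u$ is symmetric, each policy wins with probability $1/2$ given $x_{B^c}$ and the pair. Lemma 6 therefore applies to $\pi'$ and the point $(u,x_{B^c})$. Also,
$$\mathbb E\langle u,J_B(\pi')\rangle=\tfrac12\mathbb E|\langle u,\Delta_B\rangle|\ge\frac{\mathbb E|\Delta_B|}{2\sqrt2}.$$
Thus $\mathbb E[\,|\Delta_B|\mid B]\le2\sqrt2\,(\sum_{i\in B}a_i+\eta\sqrt m)$.

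Now use $|\Delta_B|^2\le\sqrt{|B|}\,|\Delta_B|$. The quantity $\mathbb E[\sqrt{|B|}\,\mathbf 1_{i\in B}]$ does not depend on $i$ and is at most $\delta\sqrt{1+\delta m}$. Hence
$$\mathbb E|\Delta_B|^2\le2\sqrt2\Big(\kappa\sqrt m\,\delta\sqrt{1+\delta m}+\eta m\sqrt\delta\Big).$$

*Step 2: all coordinates.* Condition on $x,y$ and both training runs. Coordinate $i$ belongs to $B$ with probability $1$ if $x_i\ne y_i$, and with probability $\delta/(2-\delta)$ otherwise. So $\mathbb E|\Delta_B|^2\ge\frac\delta2\mathbb E|\Delta|^2$, and
$$\frac1m\mathbb E|\Delta|^2\le4\sqrt2\Big(\kappa\sqrt{\delta+1/m}+\eta/\sqrt\delta\Big).$$

*Step 3: Fourier expansion.* Let $\bar v^{=l}$ be the degree-$l$ part of $\bar v$. Then
$$\frac1m\mathbb E|\Delta|^2=2\|v-\bar v\|^2+2\sum_l\big(1-(1-\delta)^l\big)\|\bar v^{=l}\|^2\ge2(1-e^{-1})\mathcal E_d.$$
The first assertion follows because $2\sqrt2/(1-e^{-1})<5$. For the second, apply Lemma 5(a) with $\mathbf r'=\mathbf r-\frac12\mathbf 1$ and $\sigma=\sqrt m/2$. ∎

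### A.3 Proof of Theorem 4

**Lemma 7 (returns are nearly a gradient).** *If the learner is $\eta$-optimal with gap at most $\kappa$, and $\eta\le\kappa$, then some $\varphi:\{\pm1\}^m\to\mathbb R$ satisfies*
$$\|v-\nabla\varphi\|^2\le C\big(\kappa/\sqrt m+\sqrt{\kappa\eta}\big).$$

*Proof.* First let $\eta=0$, and take $\varphi(x)=\max_\pi\Phi(x,\pi)$. Then $\partial_i\varphi\in[0,1]$. Evaluating $\pi_x$ at the point with coordinate $i$ flipped shows that $s_i:=x_i(v_i-\partial_i\varphi)$ lies in $[0,1]$. Since $\partial_i\varphi$ does not depend on $x_i$,
$$\mathbb Es_i^2\le\mathbb Es_i=\mathbb E[x_iv_i].$$
Summing over $i$ gives the bound $\kappa/\sqrt m$.

For $\eta>0$, let $\nu$ be the marginal law of $\pi_x$. Among couplings of uniform $x$ with $\nu$, choose one maximizing $\mathbb E\langle x,J(\pi)\rangle$. Regard it as a learner with returns $v^\circ$, run independently of $v$ given $x$. Lemma 6 gives $\mathbb E\langle x,v^\circ-v\rangle\le\eta\sqrt m$, so its gap is at most $2\kappa$.

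By linear programming duality, this learner is exact over $\operatorname{supp}\nu$ for some offset $\lambda^\circ$. The original learner is $\eta$-optimal for the same offset, because both have marginal $\nu$. Choosing between them by a fair coin gives an $\eta$-optimal learner with gap at most $2\kappa$. Its run-to-run variance is at least $\frac14\|v-v^\circ\|^2$.

Theorem 2 with $d=\lceil\kappa/\eta\rceil$ bounds this variance by $C(\kappa/\sqrt m+\sqrt{\kappa\eta})$. Apply the exact case to $v^\circ$ and use the triangle inequality. ∎

Let $P=UU^\top$ and $P^\perp=I-P$. Let $Qf(x)=\mathbb E_y\Psi(x,y)f(y)$, acting on each coordinate of a vector-valued function.

**Lemma 8 (subspace approximation).** *If $U$ has at most $k$ columns, then $0\preceq Q\preceq I$ and $\operatorname{rank}Q\le\binom{k+d}d$. For every $\varphi$,*
$$\|v-Q\bar v\|^2\le\mathcal E_d+8d\|v-\nabla\varphi\|^2+2d\|P^\perp v\|^2.$$

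*Proof.* Let $X_l(x)$ be the order-$l$ tensor with entries $x_{i_1}\cdots x_{i_l}/\sqrt{l!}$ at distinct indices and zero elsewhere. The map $\iota_lf=\mathbb E[fX_l]$ is an isometry from Fourier level $l$ into symmetric tensors, and it vanishes on the other levels.

The degree-$l$ part of the product in Algorithm 1 is $\langle X_l(x),(Ut)^{\otimes l}\rangle/\sqrt{l!}$. Comparing coefficients gives
$$\Psi(x,y)=\sum_{l\le d}\langle X_l(x),P^{\otimes l}X_l(y)\rangle,\qquad Q=\sum_{l\le d}\iota_l^*P^{\otimes l}\iota_l.$$
This proves $0\preceq Q\preceq I$. The rank is at most the number of features.

Write $P^\perp_{(a)}$ for $P^\perp$ acting on tensor index $a$. These projections commute, so $I-P^{\otimes l}\preceq\sum_aP^\perp_{(a)}$. For scalar $f$ of degree at most $d$, symmetry of $\iota_lf$ gives
$$\|f-Qf\|_2^2\le\langle f,(I-Q)f\rangle\le\sum_ll\,|P^\perp_{(1)}\iota_lf|^2=\mathbb E|P^\perp\nabla f|^2.$$
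The equality uses $\iota_{l-1}\partial_if=\sqrt l\,(\iota_lf)_{i,\cdot}$.

Let $g$ be the part of $\nabla\varphi$ of degree at most $d$. It is itself a gradient, so $\nabla g_i=\partial_ig$. Applying the last display to each $g_i$,
$$\|g-Qg\|^2\le\sum_i\|\partial_iP^\perp g\|^2\le d\|P^\perp g\|^2\le d\|P^\perp\nabla\varphi\|^2.$$
Finally, $\|v-Q\bar v\|^2=\mathcal E_d+\|(I-Q)\bar v^{\le d}\|^2$. With $b=\|v-\nabla\varphi\|$,
$$\|(I-Q)\bar v^{\le d}\|\le b+\sqrt d\,\big(b+\|P^\perp v\|\big).$$
Squaring proves the lemma. ∎

**Lemma 9 (span of observed returns).** *Take expectations over step 1 of Algorithm 1.*

*(a) If the conflict is at most $\Gamma$, then $\mathbb E\|P^\perp v\|^2\le\tau^2+(1+\Gamma)/k$.*

*(b) For an $\eta$-optimal learner with gap at most $\kappa$, take $\tau=0$ and $k=2^\ell$ with $1\le\ell\le m$. Then*
$$\mathbb E\|P^\perp v\|^2\le4(\kappa+\eta)/\sqrt\ell+\ell/\sqrt m.$$

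*Proof.* (a) A retained residual with unit direction $u$ has squared norm $\langle u,v\rangle^2\le(1+\Gamma)u^\top\Sigma u$. The retained directions are orthonormal, so these squared norms sum to at most $(1+\Gamma)m$. Each discarded residual has squared norm at most $\tau^2m$. The expected squared residual of a fresh sample is nonincreasing as samples are processed, so its final value is at most the average.

(b) Draw independent retrained returns $v^1,\dots,v^k$. It suffices to bound
$$A=\mathbb E\min_{j\ne1}|v^1-v^j|^2/m.$$
Independently, draw a uniform $x$ and uniformly random disjoint blocks $B_1,\dots,B_\ell$ of size $b=\lfloor m/\ell\rfloor$. Run a knockout tournament among the $k$ policies. In round $t$, the larger $\langle x_{B_t},v^j_{B_t}\rangle$ wins, with fair coins for ties.

Given the players, blocks and earlier rounds, every match is fair. So the champion has the same marginal law as $\pi_x$. By Lemma 6, its return has expected inner product at most $(\kappa+\eta)\sqrt m$ with $x$.

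For the same reason, all players are equally likely to reach round $t$, and all winners of that round are equally likely to become champion. By Khintchine's inequality, block $B_t$ therefore contributes at least
$$\frac1{2\sqrt2}\mathbb E\min_{j\ne1}|(v^1-v^j)_{B_t}|\ge\frac{\sqrt b}{2\sqrt2}\mathbb E\min_{j\ne1}\frac{|(v^1-v^j)_{B_t}|^2}b\ge\frac{\sqrt b}{2\sqrt2}\Big(A-\sqrt{\frac\ell{2b}}\Big).$$
The last step uses Hoeffding's bound for sampling without replacement and the maximal inequality for $2^\ell$ sub-Gaussian variables. Coordinates outside the blocks contribute zero. Sum over $t$ and use $b\ge m/(2\ell)$. ∎

*Proof of Theorem 4.* Given $U$, the estimator has mean $Q\bar v$. Its variance is at most $\mathbb E\Psi(x,y)^2/n=\operatorname{tr}(Q^2)/n$. With $n=d\binom{k+d}d$, we get
$$\mathrm{Err}_2\le\mathbb E\|v-Q\bar v\|^2+1/d.$$
If $m<d^9$, take $U=I$ and $k=m$. The first term is then $\mathcal E_d$, and $n=d^{O(d)}$.

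Otherwise take $k=2^{d^3}$, or $k=\lceil(1+\Gamma)d^2\rceil$ under the conflict bound. By Theorem 2 and Lemmas 7 and 9, each term in Lemma 8 is $O(\kappa/\sqrt d)$ in expectation. The stated bounds on $k+n$ follow. ∎

### A.4 Proof of the upper bound in Theorem 1

We show that the projected returns are close to the gradient of a convex function on Gaussian space, and that such gradients have a small cover.

Let $\mathcal G(k,W)$ consist of the $C^1$ convex functions on $\mathbb R^k$ whose gradients range over a subset of the unit ball of Gaussian width at most $W$. Assume $W\ge1$. In the next two statements, norms are taken under the standard Gaussian measure.

**Lemma 10 (softmax approximation).** *For $\varphi\in\mathcal G(k,W)$ and $0<\zeta<1$, there is a finite sum*
$$F(z)=\frac1\beta\log\sum_je^{\beta(\langle a_j,z\rangle+b_j)},\qquad|a_j|\le1,\quad1\le\beta\le CW^2/\zeta^3,$$
*with $\|\varphi-F\|_2\le3\zeta$.*

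*Proof.* Take a $\zeta$-net of the range of $\nabla\varphi$ of size $N\le\exp(CW^2/\zeta^2)$. Set $\beta=\max\{1,\log N\}/\zeta$.

The function $\varphi$ is the supremum of countably many tangent planes. By dominated convergence, it is within $\zeta$ in $L^2$ of a softmax $F_0$ of finitely many of them, at some inverse temperature $\beta_0\ge\beta$.

Move each slope to its nearest net point along $a_j+su_j$, where $0\le s\le1$ and $|u_j|\le\zeta$. Let $F_s$ be the softmax with these slopes and intercepts $b_j(s)$. Let $p_j(z)$ be its softmax weights, and let $\nu_j$ be the Gaussian reweighted by $p_j$. Define the intercepts by
$$b_j'(s)=-\langle u_j,\mathbb E_{\nu_j}z\rangle.$$
The right side is smooth in $(s,b)$. It is bounded because $|\mathbb E_{\nu_j}z|=|\mathbb E_{\nu_j}\nabla\log p_j|\le2\beta_0$. So a solution exists on $[0,1]$.

We have $\partial_sF_s=\sum_jp_j\langle u_j,z-\mathbb E_{\nu_j}z\rangle$. Each $p_j$ is log-concave, so Jensen and Brascamp–Lieb give
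$$\|\partial_sF_s\|_2^2\le\sum_j(\mathbb Ep_j)\operatorname{Var}_{\nu_j}\langle u_j,z\rangle\le\zeta^2.$$
Hence $\|F_1-F_0\|_2\le\zeta$. After merging equal slopes, $F_1$ has at most $N$ terms. Changing its inverse temperature to $\beta$ changes its values by at most $(\log N)/\beta\le\zeta$. ∎

**Proposition 11 (covering convex gradients).** *Let $0<\varepsilon\le1/3$ and $D'=W^2/\varepsilon^2$. There is a finite set $\mathcal N$ of continuous maps from $\mathbb R^k$ to its unit ball, with*
$$\log|\mathcal N|\le k\exp(CD'\log^2D'),$$
*such that every $\varphi\in\mathcal G(k,W)$ has $\min_{g\in\mathcal N}\mathbb E|\nabla\varphi-g|\le C\varepsilon$.*

*Proof. Step 1: smoothing.* Put $\rho=1-1/D'$. For independent standard Gaussians $Y,G,G'$, let
$$Z=\sqrt\rho\,Y+\sqrt{1-\rho}\,G,\qquad Z'=\sqrt\rho\,Y+\sqrt{1-\rho}\,G'.$$
The vector $\nabla\varphi(z)$ maximizes $\langle z,a\rangle-\varphi^*(a)$, where $\varphi^*$ is the convex conjugate. The term $\varphi^*(\nabla\varphi(z))$ has linear growth and is integrable.

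Condition on $Y$. Choose between $\nabla\varphi(Z)$ and $\nabla\varphi(Z')$ by their inner products with a fresh copy of $G$. The exchange argument of Section A.2 gives
$$\frac{\mathbb E|\nabla\varphi(Z)-\nabla\varphi(Z')|}{\sqrt{2\pi}}\le\mathbb E\langle G,\nabla\varphi(Z)\rangle=\sqrt{1-\rho}\;\mathbb E\langle Z,\nabla\varphi(Z)\rangle\le\varepsilon.$$

Let $d=\lceil D'\log(1/\varepsilon)\rceil$. Let $\mathcal A\varphi$ be the Hermite expansion of $\mathbb E[\nabla\varphi(Z')\mid Z]$, truncated at degree $d$. The discarded part has $L^2$ norm at most $\rho^d\le\varepsilon$. Therefore $\mathbb E|\nabla\varphi-\mathcal A\varphi|\le C\varepsilon$.

*Step 2: passing to a softmax.* The linear map $\mathcal A$ has $L^2$ operator norm at most $\sqrt{d+1}$. Lemma 10 with $\zeta=\varepsilon/\sqrt{d+1}$ gives $F$ with $\|\mathcal A\varphi-\mathcal AF\|_2\le3\varepsilon$ and $\beta\le d^C$.

*Step 3: a cumulant expansion.* Let $\mathrm{He}_l$ be the Hermite tensor of order $l$. Then
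$$\mathcal AF(z)=\sum_{l\le d}\frac{\rho^l}{l!}\,\mathbb E[\nabla^{l+1}F]\cdot\mathrm{He}_l(z),$$
where the dot contracts $l$ indices.

At each point, $\nabla^{l+1}F$ is $\beta^l$ times the order-$(l+1)$ cumulant of the slope under the softmax weights. Expand the cumulant into products of moments, and write each product using independent copies of the slope. This expresses the cumulant as a signed mixture of tensor products of vectors in the unit ball. Its total mass is at most
$$\sum_{\text{partitions }\mathcal P\text{ of }[l+1]}(|\mathcal P|-1)!\le(l+1)^{l+1}.$$
This bound does not involve the number of slopes.

Consequently $\mathcal AF$ lies in $R$ times the convex hull of the atoms
$$z\mapsto u_0\,\frac{\langle u_1\otimes\cdots\otimes u_l,\mathrm{He}_l(z)\rangle}{\sqrt{l!}},\qquad l\le d,\quad|u_i|\le1,$$
where $R=\exp(Cd\log d)$. Each atom has $L^2$ norm at most $\prod_i|u_i|\le1$.

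*Step 4: counting.* By Maurey's lemma, an average of $s=\lceil R^2/\varepsilon^2\rceil$ scaled atoms approximates $\mathcal AF$ within $C\varepsilon$. Round every $u_i$ to an $\varepsilon/(R(d+1))$-net of the unit ball. By multilinearity, this costs at most $\varepsilon$. The logarithm of the number of resulting functions is at most
$$s\Big(\log(d+1)+k(d+1)\log\frac{3R(d+1)}\varepsilon\Big)\le k\exp(Cd\log d).$$
Finally, project their values onto the unit ball. This does not increase the distance to $\nabla\varphi$. ∎

**Lemma 12 (Gaussian limit).** *Fix $k,d,C_0$, $\Gamma\ge1$ and $\varepsilon$. Take $\mathcal N$ from Proposition 11 with $W=\sqrt{2L}$. Consider an exact learner with conflict at most $\Gamma$, and a matrix $U\in\mathbb R^{m\times k}$ with orthonormal columns and entries bounded by $C_0/\sqrt m$. Put $Z_m=U^\top x$ and $V_m=U^\top v(x)/\sqrt m$. Uniformly over these choices, as $m\to\infty$,*
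$$\min_{g\in\mathcal N}\mathbb E|V_m-g(Z_m)|\le C\varepsilon+\|v-Q\bar v\|+o(1).$$

*Proof.* Suppose a sequence violates the bound by a fixed margin. Pass to a subsequence along which $(Z_m,V_m)$ converges in law to $(Z,V)$. By the central limit theorem, $Z$ is standard Gaussian.

We may also assume that the convex hulls of $U^\top J(\Pi)/\sqrt m$ converge in Hausdorff distance to a convex subset $\mathcal K$ of the unit ball. By Lemma 5(a), $\mathcal K$ has width at most $W$. The function $f(z)=\mathbb E[V\mid Z=z]$ takes values in $\mathcal K$.

*Step 1: $V$ is nearly a function of $Z$.* Uniformly in $x$ and in bounded complex $t$,
$$\prod_i(1+x_i(Ut)_i)=\exp\Big(\langle t,Z_m\rangle-\tfrac12\sum_at_a^2+O(m^{-1/2})\Big).\tag{1}$$
By Cauchy's formula, each $e_\alpha(x)$ differs from a fixed polynomial in $Z_m$ by a term that tends to zero in probability. The coefficients $\alpha!\,\mathbb E[V_me_\alpha]$ of $U^\top Q\bar v/\sqrt m$ are bounded, because $Q\preceq I$ implies $\alpha!\,\mathbb Ee_\alpha^2\le1$. Pass to a subsequence along which they converge. Fatou's lemma gives a polynomial $p$ with
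$$\mathbb E|V-f(Z)|^2\le\mathbb E|V-p(Z)|^2\le\liminf\|v-Q\bar v\|^2.\tag{2}$$

*Step 2: $f$ is a limit of convex gradients.* Let $\xi_i$ be independent and uniform on $[-1,1]$. For fixed $t\in\mathbb R^k$ and large $m$, put $x_i^t=\operatorname{sign}(\xi_i+(Ut)_i)$. The density of $x^t$ relative to the uniform distribution is the product in (1).

The vector $u=x^s-x^t-U(s-t)$ has independent centered coordinates of variance $O(m^{-1/2})$. Hence $U^\top u\to0$ in $L^2$, and Lemma 5(b) gives
$$\mathbb E\max_\pi\langle u,J(\pi)\rangle^2=O(\sqrt m)=o(m).\tag{3}$$

Take a smooth, compactly supported $\omega\ge0$ with $\mathbb E\omega(Z)=1$. Since $U^\top x^0-(U^\top x^t-t)\to0$ in $L^2$, the change of measure (1) yields
$$\mathbb E\Big[\omega(U^\top x^0)\frac{U^\top v(x^t)}{\sqrt m}\Big]\to\mathbb E\big[\omega(Z-t)f(Z)e^{\langle t,Z\rangle-|t|^2/2}\big]=\mathbb E[\omega(Z)f(Z+t)]=:f_\omega(t).$$

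For any cycle $t_1,\dots,t_r,t_{r+1}=t_1$, exact optimality gives
$$\sum_a\langle x^{t_{a+1}}-x^{t_a},v(x^{t_a})\rangle\le0.$$
Multiply by $\omega(U^\top x^0)/\sqrt m$, take expectations and use (3). In the limit,
$$\sum_a\langle t_{a+1}-t_a,f_\omega(t_a)\rangle\le0.$$
Thus $f_\omega$ is continuous, cyclically monotone and $\mathcal K$-valued. It is therefore the gradient of a member of $\mathcal G(k,W)$.

Choose $\omega$ so that its product with the Gaussian density is a standard mollifier. As its support shrinks, $f_\omega\to f$ in $L^1$. Proposition 11 then gives $g\in\mathcal N$ with $\mathbb E|f(Z)-g(Z)|\le C\varepsilon$. Since $g$ is continuous and bounded, $\mathbb E|V_m-g(Z_m)|\to\mathbb E|V-g(Z)|$. Together with (2), this contradicts the choice of sequence. ∎

*Proof of the upper bound.* Set
$$d=\lceil L/\varepsilon^4\rceil,\qquad\tau^2=\varepsilon^2/d,\qquad k=\lceil(1+\Gamma)/\tau^2\rceil.$$
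Run step 1 of Algorithm 1. Its columns $u_j$ satisfy
$$\sqrt m\,|u_j|_\infty\le\frac1\tau\Big(1+\sum_{a<j}\sqrt m\,|u_a|_\infty\Big).$$
So Lemma 12 applies with $C_0=(2/\tau)^k$, in the dimension of the retained span. Theorem 2 and Lemmas 7–9 give
$$\mathbb E\|P^\perp v\|^2\le2\tau^2,\qquad\mathbb E\|v-Q\bar v\|^2\le9\varepsilon^2+o(1).$$

On $n$ fresh retrainings, choose $\hat g\in\mathcal N$ to minimize the empirical mean of $|V_m-g(Z_m)|$. Output
$$\hat v(x)=\sqrt m\,U\hat g(U^\top x),$$
or zero if no column was retained. Hoeffding's inequality and Lemma 12 give
$$\mathrm{Err}_1\le C\varepsilon+C\sqrt{\log(2|\mathcal N|)/n}+o(1).$$
Here $\log k=O(D)$ and $D'=2D$, so $k+n\le\exp(CD\log^2D)$ suffices. Rescaling $\varepsilon$ by an absolute constant completes the proof. ∎

### A.5 Proof of the lower bound in Theorem 1

**Hard instances.** Let $q$ be the largest power of two at most $1+\Gamma$, so $\log q\ge L/2$. Let $j=\lfloor1/(600\varepsilon^2)\rfloor$. Take $H=1$, a uniform initial state in $[j]$, and action set $\mathbb F_q$. Deterministic policies are words in $\mathbb F_q^j$. Each has $\chi^2$-divergence $q-1\le\Gamma$ from the uniform occupancy.

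The objectives are $M$ copies of each binary reward table, so $m=M2^{jq}$. For words at Hamming distance $r$,
$$|J(\pi)-J(\pi')|^2/m=r/(2j^2).$$
The Gilbert–Varshamov bound gives a linear code $\mathcal C$ of distance at least $j/4$ and size $N\ge q^{j(1-H_q(1/4))}\ge q^{j/6}$, where $H_q$ is the $q$-ary entropy. Distinct codewords have returns at distance at least $\sqrt{m/(8j)}$.

Let $\xi_0=1$, and let $\xi_\pi$ be independent fair bits for the other codewords. The learner maximizes $\sum_{i\in S}J_i$ over $\Pi=\{\pi\in\mathcal C:\xi_\pi=1\}$, breaking ties in a fixed order.

Let $\pi^*(x)$ be the maximizer over all of $\mathcal C$, with the same tie rule. Translation by a codeword permutes the objectives, so all codewords are equally likely to be the unique maximizer. Ties have probability tending to zero as $M\to\infty$. Hence $\Pr(\pi^*(x)=\pi)\le2/N$ for every $\pi$ and all large $M$.

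**Reduction to guessing a bit.** The learner returns $\pi^*(x)$ exactly when $\xi_{\pi^*(x)}=1$. Guess that this bit is $1$ when $|\hat v(x)-J(\pi^*(x))|<\sqrt{m/(32j)}$. A wrong guess forces $|\hat v(x)-v(x)|\ge\sqrt{m/(32j)}$.

Let $\mathcal T$ consist of the procedure's randomness and its $n$ answers. Each answer has at most $N$ possible values, even for adaptive queries. Independence of the bits gives
$$\sum_\pi I(\xi_\pi;\mathcal T)\le n\log N.$$
By Pinsker's inequality, a guess of a fair bit $\xi_\pi$ from $\mathcal T$ errs with probability at least $\frac12-\sqrt{I(\xi_\pi;\mathcal T)/2}$. The test subset is independent of $(\xi,\mathcal T)$. Averaging over it, the guess errs with probability at least
$$\frac12-\frac1N-\sqrt{\frac{n\log N}N}.$$
This is at least $1/4$ when $n\le\sqrt N$ and $\varepsilon_0$ is small enough. In that case $\mathrm{Err}_1\ge1/\sqrt{512j}>\varepsilon$. Therefore $n^*>\sqrt N\ge e^{cD}$ for all large $M$. ∎

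### A.6 Proof of Theorem 3

**Upper bound.** Write $x_I=\prod_{i\in I}x_i$. With $\tanh(\gamma/2)=1/m$, the kernel equals
$$(1+1/m)^{-m}\sum_Im^{-|I|}x_Iy_I.$$
So $\bar v_i^{\le d}$ has squared kernel norm at most $em^d$.

Fit ridge regression to $n+1$ samples, with kernel matrix $A$. Since $A_{jj}=1$, Jensen's inequality shows that the diagonal entries of $A(A+I)^{-1}$ are at most $1/2$. Each leave-one-out residual is therefore at most twice the training residual in absolute value.

The sum of squared training residuals is at most the penalized objective at $\bar v_i^{\le d}$. Taking expectations and averaging over $i$ gives $\mathrm{Err}_2\le4\mathcal E_d+4em^d/(n+1)$. Now apply Theorem 2.

**Hard instances.** For every $b\in\{\pm1\}^K$, create $M$ pairs of objectives whose rewards at arm $a$ are $(1+b_a)/2$ and $(1-b_a)/2$. Thus $m=2^{K+1}M$. Let $b^p$ be the type of pair $p$, and put $y_p=(x_{2p-1}-x_{2p})/2$.

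The learner maximizes $\sum_py_pb^p_a$, breaking ties by index. Let $f_a(y)$ indicate that arm $a$ wins. Then $v_{2p-1}=\frac12+\frac12\sum_ab^p_af_a$ and $v_{2p}=1-v_{2p-1}$. For every linear operator $T$ that annihilates constants,
$$\|Tv\|^2=\frac14\sum_a\|Tf_a\|_2^2.\tag{4}$$

**The limiting spectrum.** Let $Z,Z'$ be $\rho$-correlated standard Gaussians in $\mathbb R^K$. Their Hermite expansions give
$$\Pr(\arg\max Z=\arg\max Z')=\sum_lw_l\rho^l,$$
with $w_l\ge0$ and $\sum_lw_l=1$. Put $t_d=\sum_{l>d}w_l$.

By the central limit theorem, $\sum_l\rho^l\sum_a\|f_a^{=l}\|_2^2$ converges to this series for every $\rho\in[0,1)$. The coefficients lie in $[0,1]$, so they converge individually. Theorem 2 and (4) imply $t_d\le20\sqrt{(\log K)/d}$.

For a lower bound, let $u_K$ be the Gaussian upper $1/K$-quantile. With probability $\frac12(1-1/K)^{K-1}\ge1/(2e)$, exactly two coordinates of $Z$ exceed $u_K$. Given the second largest value $u$, the largest is a Gaussian conditioned to exceed $u$. The Gaussian hazard rate is at least $c\sqrt{\log K}$ on $[u_K,\infty)$. Hence the top two coordinates differ by at most $\sqrt\delta$ with probability at least $c\min\{1,\sqrt{\delta\log K}\}$.

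On this event, noise with $\rho=1-\delta$ reverses their order with constant probability. For $d\ge\log K$ and $\delta=\theta/d$ with $0<\theta\le1$, we obtain
$$c\sqrt{\frac{\theta\log K}d}\le\sum_l\big(1-(1-\delta)^l\big)w_l\le\delta\sum_{l<d}t_l+t_d\le42\,\theta\sqrt{\frac{\log K}d}+t_d.$$
Choose a small absolute $\theta$, and use monotonicity of $t_d$ for $d<\log K$. This gives
$$t_d\ge c\min\big\{1,\sqrt{(\log K)/d}\big\}.$$
Fix $d'$ with $\sum_{d<l\le d'}w_l\ge t_d/2$.

**Counting dimensions.** For uniform $\sigma\in\{\pm1\}^{m/2}$, swap the objectives of pair $p$ when $\sigma_p=-1$. Identity (4) continues to hold, with winner indicators
$$f_a(\sigma y)=\sum_I\sigma_If_{a,I}(y),\qquad f_{a,I}(y)=\mathbb E_\sigma[\sigma_If_a(\sigma y)].$$
For fixed $a$, the functions $f_{a,I}$ are orthogonal, because $f_{a,I}(\sigma y)=\sigma_If_{a,I}(y)$.

The sum $\sum_{a,I}\rho^{|I|}\|f_{a,I}\|_2^2$ is the probability that the winner survives independent sign changes of mean $\rho$. It has the same Gaussian limit as above. Thus $\sum_a\sum_{|I|=l}\|f_{a,I}\|_2^2\to w_l$.

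Permuting pairs of the same type preserves $f_a$. For $d<|I|\le d'$ and $M\ge d'$, the orbit of $I$ has at least $(M/d')^{d+1}$ elements. Hence $\|f_{a,I}\|_2^2\le(d'/M)^{d+1}$.

Condition on the procedure's linear space and add the constants to it. Let $T$ project onto its orthogonal complement. Bessel's inequality gives
$$\mathbb E_\sigma\sum_a\|Tf_a(\sigma\,\cdot)\|_2^2=\sum_{a,I}\|Tf_{a,I}\|_2^2\ge\frac{t_d}2-o(1)-K\big((m+1)^d+1\big)\Big(\frac{d'}M\Big)^{d+1}.$$
The last term tends to zero as $M\to\infty$. Average over the linear space. By (4), some $\sigma$ has $\mathrm{Err}_2\ge t_d/8-o(1)$, which proves (b). ∎
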